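# ON CONVERGENCE OF THE EMPIRICAL MEAN METHOD BEYOND SLOWLY VARYING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordienko, Ruiz de Chávez and Zaitseva proved that empirical means consistently estimate the current optimal value of a stochastic program when the observations are independent and their distributions vary slowly. We drop independence and replace slow variation by two weaker properties, recurrence and stability. These admit fast aperiodic drift, even with a flat spectrum. The mean is taken over a set of past times selected from the data, and no model of the drift is used. We also show that, for every minimal dynamical model of the drift with overlapping distributions, this single method is consistent whenever any method is, including methods that know the model.

2020 *Mathematics Subject Classification*: Primary 90C15; Secondary 62G05, 37B40.

*Key words and phrases*: stochastic optimization, distribution drift, recurrence, topological entropy, universally consistent estimates.

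## 1. Motivation

Consider a set $\mathcal A$ of decisions, a closed set $S\subset\mathbb R^m$, and a class of losses $\mathcal F=\{f(\alpha,\cdot):\alpha\in\mathcal A\}$ on $S$. We observe random vectors $\xi_1,\xi_2,\dots$ in $S$. Let $\mu_t$ be the conditional distribution of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$. For independent observations it is just the distribution of $\xi_t$. Writing $\mu g=\int g\,d\mu$, put

$$R_t^*:=\inf_{\alpha\in\mathcal A}\mu_tf(\alpha,\cdot),\qquad \rho(\mu,\nu):=\sup_{g\in\mathcal F}|\mu g-\nu g|. \tag{1.1}$$

The problem is to estimate $R_t^*$ from $\xi_1,\dots,\xi_t$.

Gordienko, Ruiz de Chávez and Zaitseva [5, Theorem 1] replace $\mu_t$ in (1.1) by $\hat\mu_t=t^{-1}\sum_{k\le t}\delta_{\xi_k}$. They show that the error vanishes in $\mathbb L_1$ if the observations are independent, $\mathcal F$ is bounded and equicontinuous, and $\{\mu_t\}$ is tight and *slowly varying*:

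$$\beta_t:=\frac1t\sum_{k=1}^t\rho(\mu_k,\mu_t)\to0. \tag{1.2}$$

Two lines of work go beyond (1.2). The first uses recent observations, through windows or weights [3, 6, 15]. In particular, Mazzetto and Upfal [13] nearly match the best window without knowing the drift. Window bounds vanish when the distributions are almost constant on a growing window. The second is adaptive filtering [7, 8, 17]. It covers signals reproduced by an unknown time-invariant linear filter, such as sums of harmonics. Neither assumption describes a coin whose bias at time $t$ is $\frac12+\frac14\cos(2\pi\sqrt2\,t^2)$.

For nonlinear dynamics there are results on time-averaged loss [19], on fitting a given family of zero entropy [14], and on removing small bounded noise from orbits of expansive maps [10]. Our question differs from these. The dynamics is unknown, the noise is not small, and the error must vanish along *all* times, as in [5].

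Section 2 gives such a convergence theorem, and Section 3 shows in what sense it is optimal. To our knowledge both results are new.

Several ingredients are borrowed. Averaging over times with similar histories is the method of analogues [10, 11]. Code-length penalties come from minimum complexity estimation [1]. The principle that a selection of zero entropy and positive density cannot bias noise is due to Weiss and Kamae (see [9]). Our stability condition is a uniform form of the mean distality of Ornstein and Weiss [16], who related that notion to zero entropy. For this step we use a theorem of Blanchard, Host and Ruette [2].

## 2. Convergence in $\mathbb L_1$

We keep the class of losses of [5], normalized for convenience.

**Assumption 1.** The class $\mathcal F$ is equicontinuous at every point of $S$, and $|g|\le1$ for all $g\in\mathcal F$.

Fix a *horizon*, that is, integers $h_t\to\infty$ with $h_t\le t/2$. It may grow arbitrarily slowly. We consider only times with $h_t\ge2$. For $1\le n\le h_t$ let

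$$W_t(n):=\{t-h_t+n,\dots,t\},\qquad W_t:=W_t(1).$$

The histories of length $n$ at times $s,s'\in W_t(n)$ are compared by

$$D_n(s,s'):=\frac1n\sum_{k=0}^{n-1}\rho(\mu_{s-k},\mu_{s'-k}).$$

**Definition 1.** The sequence $\{\mu_t\}$ is *recurrent* if for every $n$ and $\varepsilon>0$,

$$\liminf_{t\to\infty}\ h_t^{-1}\,\#\{s\in W_t(n):D_n(s,t)<\varepsilon\}>0. \tag{2.1}$$

It is *stable* if for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $t$, all $n\le h_t$ and all $s,s'\in W_t(n)$,

$$D_n(s,s')<\eta\ \Longrightarrow\ \rho(\mu_s,\mu_{s'})<\varepsilon. \tag{2.2}$$

No bound is imposed on the frequency in (2.1) or on $\eta$, and neither is known to the observer. Thus true analogues of the present may be much rarer than accidental matches of noisy histories. To exclude the latter, we favour sets of times that have a short description.

Generate a random sequence of signs as follows. Choose $j\ge1$ with probability $2^{-j}$, choose a nonempty list $\mathcal D\subset\{-1,1\}^j$ uniformly, and concatenate independent uniform members of $\mathcal D$. For a finite word $u$, let $e^{-\ell(u)}$ be the probability that this sequence begins with $u$. Then

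$$\sum_{u\in\{-1,1\}^n}e^{-\ell(u)}=1. \tag{2.3}$$

If $u$ has length $n$ and is a prefix of a concatenation of words from $\mathcal D\subset\{-1,1\}^j$, then

$$\ell(u)\le(j+2^j)\log2+\lceil n/j\rceil\log|\mathcal D|\le2^{j+1}+\frac nj\log|\mathcal D|. \tag{2.4}$$

Identify a nonempty set $I\subset W_t$ with the word $(u_k)_{0\le k<h_t}$ in which $u_k=1$ exactly when $t-k\in I$. Put

$$c(I):=\frac{\ell(I)+2\log h_t}{|I|}.$$

Choose $f_1,f_2,\dots\in\mathcal F$ dense in $\mathcal F$ for locally uniform convergence. For $s\in W_t(n)$ define

$$\widehat D_n(s):=\sum_{i\ge1}2^{-i}\max_{u\in\{-1,1\}^n}\bigg[\frac1n\sum_{k=0}^{n-1}u_k\big(f_i(\xi_{s-k})-f_i(\xi_{t-k})\big)-4\sqrt{\frac{\ell(u)}n}\bigg]_+.$$

Let $(n_t,I_t)$ minimize

$$J_t(n,I):=\frac1n+c(I)+\frac1{|I|}\sum_{s\in I}\widehat D_n(s) \tag{2.5}$$

over $1\le n\le h_t$ and nonempty $I\subset W_t(n)$, with ties broken in a fixed order. We apply the empirical mean method to the selected observations:

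$$\tilde\mu_t:=\frac1{|I_t|}\sum_{s\in I_t}\delta_{\xi_s},\qquad \Delta_t:=\Big|R_t^*-\inf_{\alpha\in\mathcal A}\tilde\mu_tf(\alpha,\cdot)\Big|. \tag{2.6}$$

**Theorem 1.** *Under Assumption 1, suppose that $\{\mu_t\}$ is almost surely tight, recurrent and stable. Then*

$$E\Delta_t\le E\rho(\tilde\mu_t,\mu_t)\to0\quad\text{as }t\to\infty. \tag{2.7}$$

**Remark 1.** (a) Every sequence allowed in [5, Theorem 1] is covered, for every horizon. Indeed, averaging the triangle inequality over $k\le s$ gives $\rho(\mu_s,\mu_t)\le\beta_s+2\beta_t$ for $t/2\le s\le t$. Under (1.2) the $\rho$-diameter of $\{\mu_s:s\in W_t\}$ therefore vanishes, which gives (2.1) and (2.2).

(b) By (2.7), the optimal value over any subset of $\mathcal A$ is also estimated consistently, and approximate empirical minimizers are asymptotically optimal for $\mu_t$.

(c) The theorem is qualitative. We claim no rate of convergence and no efficient way of minimizing (2.5).

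The following *simultaneous return property* implies both parts of Definition 1. For all $N$ and $\varepsilon>0$ there is $\gamma>0$ such that, for all large $t$, all $n\le h_t$ and all $s_1,\dots,s_N\in W_t(n)$,

$$\#\Big\{0\le k<n:\max_{l\le N}\rho(\mu_{s_l-k},\mu_{s_l})<\varepsilon/4\Big\}\ge\gamma n. \tag{2.8}$$

For (2.1), take $s_l=t-l+1$ and $n=h_t-N+1$. For (2.2), take $N=2$ and $\eta=\gamma\varepsilon/2$. Slow variation makes every lag in the window a return, whereas (2.8) asks only for a positive proportion.

**Example 1.** Let $B$ be a compact metric space, and let $\nu(b,a)$ be a distribution on $S$ depending weakly continuously on $(b,a)\in B\times(\mathbb R/\mathbb Z)^p$. Suppose that $\mu_t=\nu(b_t,a_t)$, where

- the oscillation of $b_s$ over $s\in W_t$ tends to zero;
- uniformly on $W_t$, $a_s$ is within $o(1)$ of a polynomial $P_t(s)$ of degree at most $r$.

With $h_t=\lfloor\sqrt t\rfloor$, Taylor's formula shows that the coordinates of $a_t$ may be arbitrary polynomials, or powers $\theta t^\lambda$ with any $\lambda>0$. The method is given none of $B,\nu,p,r,P_t$.

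The range of $\nu$ is weakly compact, hence tight. By (4.2) below, $\nu$ is uniformly continuous for $\rho$. To check (2.8) we use a classical fact (see [12] for a quantitative form). Given $M,r$ and $\delta>0$, there is $K$ such that any $M$ real polynomials of degree at most $r$ vanishing at $0$ are simultaneously within $\delta$ of integers at some $k\in\{1,\dots,K\}$.

Apply this after the substitution $k\mapsto qk$, for each $1\le q\le(n-1)/K$. Each resulting lag $qk$ arises at most $K$ times. Including the lag $0$, we obtain at least $n/K^2$ such lags in $[0,n)$. Taking the coordinates of $P_t(s_l-k)-P_t(s_l)$ as the polynomials proves (2.8).

In particular, Theorem 1 applies to the coin of Section 1. For $x_s=\cos(2\pi\sqrt2\,s^2)$ and any fixed finitely supported weights $w_j$, Weyl's equidistribution theorem gives

$$\lim_{t\to\infty}\frac1t\sum_{s=1}^t\Big(x_s-\sum_{j\ge0}w_jx_{s-j}\Big)^2=\frac12\Big((1-w_0)^2+\sum_{j\ge1}w_j^2\Big).$$

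So no such filter can both reproduce this drift and suppress the noise.

## 3. Optimality of the method

In this section the observations are independent. We compare (2.6) with estimators that are told how the distributions evolve.

**Assumption 2.** $\mathcal K$ is a weakly compact set of distributions on $S$, and for some $c_0>0$ we have $\sup_B|\mu(B)-\nu(B)|\le1-c_0$ for all $\mu,\nu\in\mathcal K$.

The overlap condition prevents a single observation from revealing its own distribution.

**Definition 2.** A *model* is a nonempty closed shift-invariant set $X\subset\mathcal K^{\mathbb Z}$. It is *minimal* if each of its orbits is dense in it. A sequence $\{\mu_t\}\subset\mathcal K$ *follows* $X$ if

$$\inf_{x\in X}\Big[\rho(\mu_t,x_t)+\frac1t\sum_{k=1}^t\rho(\mu_k,x_k)\Big]\to0. \tag{3.1}$$

When $X$ consists of all constant sequences, (3.1) is exactly (1.2). Thus (3.1) expresses slow variation relative to $X$.

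**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent for every minimal model $X$.*

(a) *For each $\varepsilon>0$ there is $\eta>0$ such that, for all $x,x'\in X$ and $n\ge1$,*
$$\frac1n\sum_{k=0}^{n-1}\rho(x_{-k},x'_{-k})<\eta\ \Longrightarrow\ \rho(x_0,x'_0)<\varepsilon.$$

(b) *The method (2.6) satisfies (2.7) for every sequence following $X$.*

(c) *For each nonempty $\mathcal A'\subset\mathcal A$, some estimator of $\inf_{\alpha\in\mathcal A'}\mu_tf(\alpha,\cdot)$ is consistent in probability for every sequence following $X$. The estimator may depend on $X$ and $\mathcal A'$.*

The next statement shows that we cannot keep the plain empirical measure, omit stability, or dispense with a prescribed horizon. We make no claim that recurrence is necessary.

**Proposition 1.** (a) *Under Assumption 1, $E\rho(\hat\mu_t,\mu_t)\to0$ implies (1.2).*

*Now let $S=\{0,1\}$ and $f(\alpha,x)=x$, so that $R_t^*=p_t:=P(\xi_t=1)$.*

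(b) *No estimator is consistent in probability for all recurrent sequences.*

(c) *No estimator is consistent in probability for all sequences with $p_{t+1}-p_t\to0$, although each of them is recurrent and stable for some horizon.*

## 4. Proofs

### 4.1. Auxiliary results

Put
$$d(\mu,\nu):=\sum_{i\ge1}2^{-i}|\mu f_i-\nu f_i|\le\rho(\mu,\nu)\le2,$$
and define $d_n(s,s')$ as $D_n(s,s')$ with $d$ in place of $\rho$. By dominated convergence, the extrema in (1.1) may be taken over $\{f_i\}$, so they are measurable.

Given $R$ and $\varepsilon>0$, the Arzelà–Ascoli theorem provides $q$ such that $f_1,\dots,f_q$ form an $\varepsilon/2$-net of $\mathcal F$ on $S\cap\{|x|\le R\}$. Hence, for all distributions $\mu,\nu$,

$$\rho(\mu,\nu)\le\varepsilon+\max_{i\le q}|\mu f_i-\nu f_i|+2(\mu+\nu)(|x|>R). \tag{4.1}$$

Consequently, on any tight family, for each $\varepsilon>0$ there is $C_\varepsilon$ with

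$$\rho\le\varepsilon+C_\varepsilon d. \tag{4.2}$$

In particular, $\rho$ is weakly continuous on weakly compact families.

The first lemma shows that stability alone limits the number of distinguishable histories.

**Lemma 1.** *Let $\{\mu_t\}$ be a fixed tight and stable sequence, and let $\varepsilon,\delta>0$. There are arbitrarily large $j$ such that, for all large $t$, the integers $s\le t$ can be given at most $e^{\delta j}$ labels with the following property. If $s,s'$ have the same label and $0\le k<j$, then either $s-k$ and $s'-k$ both lie outside $W_t$, or both lie in $W_t$ and*
$$d(\mu_{s-k},\mu_{s'-k})\le\varepsilon.$$

*Proof.* Represent $\mu$ by the point $(\mu f_i)_i$ of the compact space $Q=[-1,1]^{\mathbb N}$, metrized by the formula for $d$. Add an isolated point $\partial$ to $Q$. For $s\le t$ define $y^{t,s}=(y^{t,s}_k)_{k\ge0}$ by
$$y^{t,s}_k=\mu_{s-k}\ \text{ if }s-k\in W_t,\qquad y^{t,s}_k=\partial\ \text{ otherwise}.$$
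The left shift $\sigma$ maps the finite set $Y_t=\{y^{t,s}:s\le t\}$ into itself.

Let $Y$ be a Hausdorff limit of a subsequence of $(Y_t)$. It is compact and $\sigma Y\subset Y$. We claim that it has zero topological entropy.

Let $Y'$ be the closed set of points of $Y$ containing no $\partial$. Take $y,y'\in Y'$ with $d(y_0,y'_0)>\varepsilon'>0$, and let $\eta$ correspond to $\varepsilon'$ in (2.2). Along the subsequence, approximate $y,y'$ by $y^{t,s},y^{t,s'}$. For each fixed $n$, eventually $s,s'\in W_t(n)$ and $\rho(\mu_s,\mu_{s'})\ge\varepsilon'$, so $D_n(s,s')\ge\eta$. Using (4.2) and passing to the limit, we get

$$\frac1n\sum_{k<n}d(y_k,y'_k)\ge\frac{\eta}{2C_{\eta/2}}\quad\text{for every }n.$$

Any two distinct points of $Y'$ can be shifted so that they differ at coordinate $0$. Hence the distance between their forward orbits cannot tend to zero. In particular, $\sigma$ is injective on $Y'$, and so it is a homeomorphism of $Y''=\bigcap_n\sigma^nY'$.

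The theorem of [2] states that a homeomorphism of a compact metric space with positive topological entropy has two distinct points whose forward orbits are at a distance tending to zero. Thus $Y''$, if nonempty, has zero entropy.

Every point of $Y\setminus Y'$ is eventually mapped to the fixed point $(\partial,\partial,\dots)$. So every invariant probability measure on $Y$ is carried by $Y''$ and this fixed point. By the variational principle [18], topological entropy is the supremum of the entropies of invariant measures. The claim follows.

Cover $Q\cup\{\partial\}$ by $\{\partial\}$ and finitely many open subsets of $Q$ of diameter at most $\varepsilon$. Let $N_j(Y)$ be the least number of cylinders $U_0\times\dots\times U_{j-1}$, with factors from this cover, needed to cover $Y$. By the claim, $N_j(Y)\le e^{\delta j}$ for some $j=j(Y)$. Since the cylinders are open, the same bound holds in a Hausdorff neighbourhood of $Y$.

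The set of all limits $Y$ is compact. Hence finitely many of these neighbourhoods contain all $Y_t$ with $t$ large. Invariance gives $N_{lj}(Y_t)\le N_j(Y_t)^l$. So any common multiple $j$ of the finitely many numbers $j(Y)$ satisfies $N_j(Y_t)\le e^{\delta j}$ for all large $t$. Label $s$ by a cylinder of such a cover that contains $y^{t,s}$. ∎

The second lemma controls the noise. It holds simultaneously for all words and sets, which may therefore depend on the data. Fix $t$ and write $h=h_t$. For $s\in W_t(n)$ and $u\in\{-1,1\}^n$ put

$$M_i(s,u):=\sum_{k<n}u_k\big(f_i(\xi_{s-k})-\mu_{s-k}f_i\big),\qquad Z_{n,i}(s):=\max_u\Big[\frac{M_i(s,u)^2}{4n}-\ell(u)\Big]_+,$$

$$Z_n(s):=\sum_i2^{-i}Z_{n,i}(s),\qquad V_n(s):=2\sqrt{Z_n(s)/n}.$$

By definition, $|M_i(s,u)|/n\le2\sqrt{\ell(u)/n}+2\sqrt{Z_{n,i}(s)/n}$. Together with concavity of the square root, this gives

$$\widehat D_n(s)\le d_n(s,t)+V_n(s)+V_n(t). \tag{4.3}$$

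It also gives, for arbitrary words $u^1,u^2,\dots\in\{-1,1\}^n$,

$$\widehat D_n(s)\ge\sum_i2^{-i}\bigg[\frac1n\sum_{k<n}u^i_k(\mu_{s-k}-\mu_{t-k})f_i-8\sqrt{\frac{\ell(u^i)}n}\bigg]-V_n(s)-V_n(t). \tag{4.4}$$

**Lemma 2.** *For each $v>0$ there is an event $\Omega_t(v)$ of probability at least $1-2e^{-v}-1/h$ on which, for all $n\le h$ and all nonempty $I\subset W_t(n)$,*

$$V_n(t)\le\tau_v(n):=2\sqrt{\frac{1+v+2\log n}{n}},\qquad \frac1{|I|}\sum_{s\in I}V_n(s)\le2\sqrt{\frac1n+c(I)}. \tag{4.5}$$

*Moreover, for each Borel function $g$ with $|g|\le1$, with probability at least $1-\sqrt2/h^2$,*

$$\Big|\frac1{|I|}\sum_{s\in I}\big(g(\xi_s)-\mu_sg\big)\Big|\le2\sqrt{c(I)}\quad\text{for all nonempty }I\subset W_t. \tag{4.6}$$

*Proof.* Let $E_s$ denote conditional expectation given $\xi_1,\dots,\xi_s$. Hoeffding's lemma and successive conditioning give $E_{s-n}e^{\lambda M_i(s,u)}\le e^{\lambda^2n/2}$ for all real $\lambda$. Integrating over a centred Gaussian $\lambda$ of variance $1/(2n)$ yields

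$$E_{s-n}\exp\big(M_i(s,u)^2/(4n)\big)\le\sqrt2. \tag{4.7}$$

By (2.3), $E_{s-n}e^{Z_{n,i}(s)}\le1+\sqrt2<e$. By convexity, $E_{s-n}e^{Z_n(s)}\le e$. Therefore
$$P\big(Z_n(t)>1+v+2\log n\big)\le e^{-v}n^{-2},$$
and summing over $n$ gives the first part of (4.5).

Next, split a fixed set $I$ into its residue classes $I^{(1)},\dots,I^{(n)}$ modulo $n$. Successive conditioning gives $E\exp\sum_{s\in I^{(l)}}Z_n(s)\le e^{|I^{(l)}|}$. By Hölder's inequality,
$$E\exp\Big(\frac1n\sum_{s\in I}Z_n(s)\Big)\le e^{|I|/n}.$$
So the inequality
$$\frac1n\sum_{s\in I}Z_n(s)\le\frac{|I|}n+\ell(I)+2\log h$$
fails with probability at most $e^{-\ell(I)}h^{-2}$. Summed over $I$ and $n$, these probabilities total at most $1/h$. Dividing by $|I|$ and using concavity gives the second part of (4.5).

Finally, the proof of (4.7) applies to $\sum_{s\in I}(g(\xi_s)-\mu_sg)$, with $|I|$ in place of $n$. Markov's inequality and (2.3) then give (4.6). ∎

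### 4.2. The proof of Theorem 1

Fix $v>0$ and an outcome for which $\{\mu_t\}$ is tight, recurrent and stable. In Steps 1 and 2, $t$ tends to infinity through the times at which this outcome belongs to $\Omega_t(v)$. Constants may depend on the outcome.

*Step 1: the minimum of $J_t$ tends to zero.* Fix $n$ and $\varepsilon>0$. By recurrence there is $\gamma>0$ such that, for large $t$, the set
$$G:=\{s\in W_t(n):D_n(s,t)<\varepsilon\}$$
has at least $\gamma h_t$ elements. We enlarge $G$ to a set with a short description.

Apply Lemma 1 with $\varepsilon$, with $\delta=\varepsilon\gamma/4$, and with $j\ge n$. For $b=0,j,2j,\dots$, call the pair of labels of $t-b$ and $t-b-j$ the *type* of $b$. There are at most $e^{2\delta j}$ types. For $0\le k<j$, put $t-b-k$ into $I$ if $t-b'-k\in G$ for some $b'$ of the same type as $b$. Clearly $G\subset I$.

Since $k+n\le2j$, the two labels control the whole history of length $n$ at time $t-b-k$. Hence $I\subset W_t(n)$, and $d_n(s,t)\le2\varepsilon$ for all $s\in I$.

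Each block of length $j$ in the word of $I$ is determined by its type. By (2.4), for large $t$,
$$c(I)\le\frac{2^{j+1}+2\delta h_t+2\log h_t}{\gamma h_t}\le\varepsilon.$$
Now (4.3) and (4.5) show that
$$J_t(n,I)\le1/n+3\varepsilon+2\sqrt{1/n+\varepsilon}+\tau_v(n).$$
Since $n$ and $\varepsilon$ were arbitrary, $J_t(n_t,I_t)\to0$. All terms of (2.5) are nonnegative, so

$$n_t\to\infty,\qquad c(I_t)\to0,\qquad\frac1{|I_t|}\sum_{s\in I_t}\widehat D_{n_t}(s)\to0. \tag{4.8}$$

*Step 2: most selected times are true analogues.* Fix $\varepsilon>0$ and apply Lemma 1 with $\delta=\varepsilon^2$. Choose a representative time for each label.

Given $n$ and $s\in W_t(n)$, we build words $u^i$ of length $n$ block by block. For $b=0,j,2j,\dots$, let $r,r'$ represent the labels of $s-b$ and $t-b$. For $0\le k<j$ set
$$u^i_{b+k}:=\operatorname{sign}\big((\mu_{r-k}-\mu_{r'-k})f_i\big).$$
Use the value $1$ if the difference is zero or if one of the two times lies outside $W_t$. The latter does not happen when $b+k<n$.

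Each block is determined by a pair of labels. Hence (2.4) gives $\ell(u^i)\le2^{j+1}+2\varepsilon^2n\le4\varepsilon^2n$ whenever $n\ge2^j/\varepsilon^2$.

For real $a,a'$ we have $a\operatorname{sign}(a')\ge|a|-2|a-a'|$. Each of the two distributions is within $d$-distance $\varepsilon$ of its representative, and so
$$\sum_i2^{-i}\,\frac1n\sum_{k<n}u^i_k(\mu_{s-k}-\mu_{t-k})f_i\ge d_n(s,t)-4\varepsilon.$$
Thus (4.4) yields, for large $t$, all $n\ge2^j/\varepsilon^2$ and all $s\in W_t(n)$,
$$d_n(s,t)\le\widehat D_n(s)+V_n(s)+V_n(t)+20\varepsilon.$$

Take $n=n_t$ and average over $I_t$. By (4.5) and (4.8), and since $\varepsilon$ is arbitrary, the average of $d_{n_t}(s,t)$ tends to zero. By (4.2), so does the average of $D_{n_t}(s,t)$.

With $\varepsilon,\eta$ as in (2.2), stability gives $\rho(\mu_s,\mu_t)\le\varepsilon+2D_{n_t}(s,t)/\eta$. Therefore

$$\frac1{|I_t|}\sum_{s\in I_t}\rho(\mu_s,\mu_t)\to0. \tag{4.9}$$

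*Step 3: the selection does not bias the sample.* We have shown that $c(I_t)$ and the average in (4.9), multiplied by the indicator of $\Omega_t(v)$, tend to zero almost surely. Since $\limsup_tP(\Omega_t(v)^c)\le2e^{-v}$ and $v$ is arbitrary, both quantities tend to zero in probability.

Put $\nu_t:=|I_t|^{-1}\sum_{s\in I_t}\mu_s$. Then $\rho(\nu_t,\mu_t)\to0$ in probability. By (4.6), $\tilde\mu_tg-\nu_tg\to0$ in probability for each bounded Borel $g$. Apply this to $f_1,\dots,f_q$ and to the indicator of $\{|x|>R\}$. Inequality (4.1) gives
$$\rho(\tilde\mu_t,\nu_t)\le\varepsilon+4\sup_s\mu_s(|x|>R)+o_P(1).$$
By tightness, the supremum tends to zero almost surely as $R\to\infty$. Hence $\rho(\tilde\mu_t,\mu_t)\to0$ in probability. Since $\Delta_t\le\rho(\tilde\mu_t,\mu_t)\le2$, we obtain (2.7). ∎

### 4.3. The proof of Theorem 2

By minimality and compactness, finitely many shifts of any nonempty open set $U\subset X$ cover $X$. So every orbit visits $U$ with gaps bounded by a constant depending only on $U$.

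(a)⇒(b). Let $\{\mu_t\}$ follow $X$. Choose $x^t\in X$ for which the bracket in (3.1) equals $e_t\to0$. For $t/2\le s\le t$,
$$\frac1s\sum_{k=1}^s\rho(x^s_k,x^t_k)\le e_s+2e_t.$$
By (a) and shift invariance, $\rho(x^s_s,x^t_s)\to0$ uniformly over these $s$. Hence

$$\max_{s\in W_t}\rho(\mu_s,x^t_s)\to0. \tag{4.10}$$

Stability of $\{\mu_t\}$ follows from (4.10) and (a).

For recurrence, cover $X$ by finitely many nonempty open sets of $\rho$-diameter less than $\varepsilon/2$ in each of the coordinates $-n+1,\dots,0$. All orbits visit each of these sets with gaps bounded by one constant. Together with (4.10), this gives (2.1). Since $\mathcal K$ is tight, Theorem 1 applies.

(b)⇒(c). Use the estimator $\inf_{\alpha\in\mathcal A'}\tilde\mu_tf(\alpha,\cdot)$.

(c)⇒(a). Suppose that (a) fails. Then there are $\varepsilon>0$, points $z^l,w^l\in X$ and integers $N_l$ such that
$$\rho(z^l_0,w^l_0)\ge\varepsilon,\qquad\frac1{N_l}\sum_{k<N_l}\rho(z^l_{-k},w^l_{-k})\to0.$$
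Necessarily $N_l\to\infty$. By (4.1), after passing to a subsequence, a single $g=f(\alpha,\cdot)$ satisfies $|z^l_0g-w^l_0g|>\varepsilon/2$ for all $l$.

Start with $U_1=X$ and $t_0=1$. We construct times $t_i\ge2t_{i-1}$, points $y^i\in X$, and nonempty open sets with $\overline U_{i+1}\subset U_i$, such that every $x\in U_{i+1}$ satisfies

$$\frac1{t_i}\sum_{k=1}^{t_i}\rho(x_k,y^i_k)<\frac1i,\qquad|x_{t_i}g-y^i_{t_i}g|>\varepsilon/2. \tag{4.11}$$

Given $U_i$, there is a constant $K$ such that, for each $l$, some $t\in[N_l,N_l+K]$ has $(z^l_{k-t})_k\in U_i$. Take $l$ large, and set $t_i=t$ and $y^i=(w^l_{k-t})_k$. Then (4.11) holds at $x=(z^l_{k-t})_k$, because the additional terms contribute at most $2K/N_l$ to the average. Both inequalities are open conditions on $x$, so a suitable $U_{i+1}$ exists.

By compactness there is $x\in\bigcap_iU_i$. For $\omega\in\{0,1\}^{\mathbb N}$ put
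$$\mu_t^\omega=y^i_{t_i}\ \text{ if }t=t_i\text{ and }\omega_i=1,\qquad \mu_t^\omega=x_t\ \text{ otherwise}.$$
The times $t_i$ have density zero, so each $\mu^\omega$ follows $X$. Indeed, in (3.1) one uses $y^i$ at a modified time $t_i$, and $x$ at every other time.

Changing $\omega_i$ moves $\mu^\omega_{t_i}g$ by more than $\varepsilon/2$. It changes the law of $(\xi_1,\dots,\xi_{t_i})$ by at most $1-c_0$ in total variation. So, for any estimator, the two probabilities of an error exceeding $\varepsilon/4$ at time $t_i$ sum to at least $c_0$.

Averaged over independent fair bits $\omega$, this error probability is at least $c_0/2$ for every $i$. By bounded convergence it cannot tend to zero for every $\omega$. Thus (c) fails for $\mathcal A'=\{\alpha\}$. ∎

### 4.4. The proof of Proposition 1

(a) Let $\bar\mu_t=t^{-1}\sum_{k\le t}\mu_k$. Jensen's inequality gives $e_t:=\rho(\bar\mu_t,\mu_t)\to0$. Also $\rho(\bar\mu_t,\bar\mu_{t-1})=e_t/(t-1)$. Hence, for $\varepsilon t\le k\le t$,
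$$\rho(\mu_k,\mu_t)\le(2+1/\varepsilon)\sup_{j\ge k}e_j.$$
Thus $\limsup_t\beta_t\le2\varepsilon$ for every $\varepsilon>0$.

(b) The obstruction is akin to the homoclinic one in [10]. Let $X\subset\{1/4,3/4\}^{\mathbb Z}$ be a Sturmian subshift. It is minimal, so each $p\in X$ defines a recurrent sequence. It contains points $z,z'$ that agree at all negative coordinates and differ at $0$.

Suppose that $\theta_t$ is consistent for every $p\in X$. Then the closed sets
$$C_T=\{p\in X:P_p(|\theta_t-p_t|\ge1/4)\le1/8\text{ for all }t\ge T\}$$
cover $X$. By Baire's theorem, some $C_T$ contains a nonempty cylinder $U$ of $X$, determined by coordinates in $[-N,N]$.

Choose $t>\max(T,N)$ with $(z_{k-t})_k\in U$. Then $(z'_{k-t})_k\in U$ as well. The corresponding laws of $(\xi_1,\dots,\xi_t)$ are at total variation distance $1/2$, and the targets differ by $1/2$. So the two error probabilities sum to at least $1/2$, which contradicts the definition of $C_T$.

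(c) For a sufficiently slow horizon, the oscillation of $p_s$ over $W_t$ vanishes, so the sequence is recurrent and stable. For the impossibility we use a change of measure in the manner of [4]. Suppose that $\theta_t$ is consistent for all the sequences in question, and start from $p\equiv1/2$.

At step $i$ the current sequence is eventually equal to $1/2$. Choose $T_i$ so large that $T_i-i$ exceeds all previously modified times and $P(\theta_{T_i}>5/8)\le\frac12(2/3)^i$. Add $\frac14(1-|t-T_i|/i)_+$ to $p_t$.

The likelihood ratio of the first $T_i$ observations is at most $(3/2)^i$. So now $P(\theta_{T_i}>5/8)\le1/2$, while $p_{T_i}=3/4$. Later steps do not affect these observations. The limiting sequence has vanishing increments, and $\theta_t$ is inconsistent for it. ∎
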